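# The Price of Not Knowing the User in Sequential Relevance Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the sequential relevance maximization problem of Kamble, Fawaz and Silveira, products are shown one at a time to a user of unknown type, who reports whether each is relevant and stays for one more with probability $\beta$. If the binary matrix of preferences is triangular, nothing is lost by not knowing the type. If it is diagonal, much is lost. We ask whether a large diagonal submatrix is the only possible cause of a large loss, and prove that it is.

Let $d$ be the order of the largest permutation submatrix. We give a randomized polynomial-time policy, using neither the prior nor $\beta$, that earns for every type at least $\beta^{O(d)}$ times the payoff of a designer who is told the type. Its additive loss is $O(d)$, whatever the number of types, the number of products and the expected session length. For every matrix and every $\beta$, we thereby determine the loss of the optimal policy, in the worst case over priors and inventories, up to an absolute constant factor. In contrast, the two known greedy heuristics have unbounded loss at bounded $d$, and so does every policy if the session length is fixed rather than geometric.

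## 1 Introduction

A recommender that does not know its user has to spend part of the session on products that turn out to be irrelevant. Kamble, Fawaz and Silveira [1] model this situation with a known binary *relevance matrix*, whose rows are user types and whose columns are product categories. The type is drawn from a prior, no product is shown twice, and the session length is geometric.

They introduce their structural results with two examples. For a triangular matrix, one fixed order of the products does as well as a designer who is told the type. For a diagonal matrix, the designer can only try the types in turn. This suggests a question: *if the matrix contains no large diagonal, can the designer always do almost as well as if the type were known?*

Call the order of the largest permutation submatrix the *diagonal number* $d$. It is at most the rank, and it can be small in arbitrarily large matrices of high rank. Here are three examples.

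- **Quality thresholds:** products have $k$ numerical attributes, and a user likes a product if some attribute clears her threshold for it. Then $d\le k$.
- **Broad tastes:** styles lie on a circle, and each user likes an arc covering at least a fraction $\alpha$ of it. Then $d\le 2/\alpha$.
- **Few dislikes:** each user rejects at most $s$ categories. Then $d\le s+1$.

Our main contribution is a positive answer. We construct a polynomial-time policy under which, for every type, the average relevant product is preceded by only $O(d)$ irrelevant ones. The policy therefore attains a factor $\beta^{O(d)}$ of the informed payoff and loses $O(d)$ relevant recommendations per session. The dependence on $d$ is optimal for every matrix.

For comparison, the guarantees in [1] are relative to the optimal policy, which is a weaker benchmark. They are $1-\beta$ and $(1-\beta)/(1+\beta)$ in the worst case for two greedy heuristics, and $\beta^{L-1}$ for any policy, where $L$ is the number of products. All three tend to zero for long sessions and sufficiently large catalogs. At bounded $d$, our factor tends to one.

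The result cannot be obtained by first finding all the relevant products. We show that already at $d\le4$ this can require arbitrarily many irrelevant recommendations.

### 1.1 Related work

The problem is a discounted form of Bayesian active search [2], and a latent bandit problem [3] in which arms run out. Regret bounds for such bandits are usually stated through the number of types or the eluder dimension [4]. Both are unbounded on triangular matrices, where nothing is lost.

The parameter $d$ is known in learning theory. It is the star number of Hanneke and Yang [5], centered at the all-negative labeling [6]. The ordinary, uncentered star number can be arbitrarily large at $d=2$, as the complement of an identity matrix shows. Dughmi, Haghifam and Kalayci [7] use the centered number to study the search for a single positive example.

The closest setting is *auditing*, due to Sabato, Sarwate and Srebro [8], in which only negative labels are paid for. They mention the objective of finding a fraction of the positives, but study classification. They solve the threshold example above with $k$ negatives, and for general classes give a greedy rule within a logarithmic factor of the optimal cost. The best earlier bound in terms of $d$ that we know comes from running the closure algorithm [9] in random order. The leave-one-out argument [10] then gives $O(d\log L)$ irrelevant products.

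Diakonikolas, Kontonis, Tzamos and Zarifis [11] show that a self-directed learner of halfspaces can label 99% of any pool with a number of mistakes independent of its size. A guarantee relative to the pool does not suffice here, since the remaining 1% may contain everything the user likes. Kuhlmann [12] showed that deterministic self-directed learning of intersection-closed classes can need unboundedly many mistakes at bounded dimension. Our Lemma 5.1 is an average-case statement in the same spirit.

Our proofs use several standard tools: leave-one-out and compression arguments [10, 13], the method of conditional probabilities [14], the Karp–Luby estimator [15] and boosting [16].

### 1.2 Structure of the paper

Section 2 recalls the model and defines regret. Section 3 develops three properties of matrices with a small diagonal number. Section 4 combines them into a policy and shows that its guarantee is tight. Section 5 treats the greedy heuristics and fixed session lengths, and Section 6 concludes. All proofs are in the appendix.

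## 2 Model

There are $N$ types and $H$ categories. The nonzero matrix $Q\in\{0,1\}^{N\times H}$ records which types find which categories relevant. Category $j$ has $L_j$ products, and $L=\sum_jL_j$. We call $(L_j)$ the *inventory*, and we allow a category to be out of stock, with $L_j=0$. Let $R_i$ be the set of products relevant to type $i$.

The type is drawn from a prior $p$. At each opportunity the designer shows a new product and learns whether it is relevant. The user then stays with probability $\beta\in(0,1)$. The *payoff* is the expected number of relevant products shown. Equivalently, the policy runs through the whole catalog, and a relevant product at opportunity $t$ earns $\beta^{t-1}$.

### 2.1 Regret and the diagonal number

A designer who is told that the type is $i$ earns the *informed payoff*
$$I_i=\frac{1-\beta^{|R_i|}}{1-\beta}.$$
The *regret* of a policy is $\sum_ip_iI_i$ minus its payoff. Let $\operatorname{Reg}(Q,\beta)$ be the supremum, over priors and inventories, of the regret of the optimal policy.

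For a type with $r\ge1$ relevant products, let $m_k$ be the number of irrelevant products shown before the $k$th relevant one. The *delay* is
$$\Delta=\frac1r\sum_{k=1}^r m_k .$$

**Definition 2.1.** A *diagonal* of a family $\mathcal F$ of sets is a set $\{x_1,\dots,x_m\}$ for which there are *witnesses* $Y_1,\dots,Y_m\in\mathcal F$ with $x_a\in Y_b$ exactly when $a=b$. The *diagonal number* $d(\mathcal F)$ is the largest size of a diagonal. We write $d(Q)$ for the diagonal number of the rows of $Q$.

Two products of one category cannot lie in the same diagonal, so $d(\{R_i\})\le d(Q)$ for every inventory. The diagonal number does not increase on passing to a subfamily, or to a trace $\mathcal F|_A=\{Y\cap A:Y\in\mathcal F\}$.

**Example: A triangular matrix.** If $d(Q)=1$, the sets $R_i$ are nested. Show the products in decreasing order of the number of types that like them. Every type sees her relevant products first, so the regret is zero.

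**Example: A diagonal matrix.** If $Q$ is the $d\times d$ identity and the prior is uniform, the first relevant product is preceded by at least $(d-1)/2$ irrelevant ones on average.

## 3 Characteristics of matrices with a small diagonal number

In this section, $\mathcal F$ is a known family of at most $N$ subsets of a set $\Omega$ of at most $L$ products, and $d=d(\mathcal F)$. The user's relevant set is an unknown $R\in\mathcal F$.

To *query* a product is to show it, or to recall the answer if it has been shown already. A query is a *hit* if the product is in $R$ and a *miss* otherwise. Each procedure below uses only its inputs, its coins and the answers to its own queries. Each runs in expected time polynomial in $N$, $L$ and the size of its numerical inputs, and none needs to know $d$. All implied constants are absolute.

### 3.1 Property 1: Most of the catalog can be resolved, under any weighting

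**Lemma 3.1.** *Let $\mu$ be a nonnegative weighting of $\Omega$ and let $0<\eta\le1/2$. There is a procedure $\mathrm{Shrink}(\mathcal F,\mu,\eta)$ that returns a set $U$ with $\mu(U)\le\eta\,\mu(\Omega)$, after querying every product of $R\setminus U$. For every $R\in\mathcal F$ it makes $O(d\log(1/\eta))$ misses in expectation.*

If $R$ holds less than half of the weight, $O(d)$ random queries rule out a constant fraction of the weight. If $R$ holds at least half, we use the fact that a random sequence of $20d$ products is exponentially unlikely to avoid any such heavy member. We query only products whose rejection would keep this probability small.

### 3.2 Property 2: Two independent users split the diagonal

Suppose that every member has at most $n$ products. Their union may have about $dn$ products. Applying Lemma 3.1 directly to leave a small fraction of $n$ unresolved would then cost order $d\log d$ misses.

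To avoid this loss, we shrink the diagonal number together with the catalog. We run Shrink on the real user and on a simulated one, and continue only with the products that survive for the real user alone.

**Algorithm 1 (Split).** The input is a family $\mathcal F$ with members of size at most $n$, and a distribution $w$ on $\mathcal F$. Set $\Omega_1=\Omega$ and $\mathcal F_1=\mathcal F$. For $s=1,\dots,\lceil\log_2(100L)\rceil$, let $\varepsilon_s=2^{-s}/300$ and do the following.

- Let $q(x)$ be the posterior probability, under $w$, that $x\in R$. Put $A=\{x\in\Omega_s:q(x)\ge\varepsilon_s\}$ and $B=\Omega_s\setminus A$.
- Run Shrink on $\mathcal F_s|_A$ with unit weights and $\eta=\varepsilon_s^2$.
- Run Shrink on $\mathcal F_s|_B$ with weights $q$ and $\eta=\varepsilon_s$. Let $D$ be the returned set together with the hits of this call.
- Draw $R'$ from the posterior that defined $q$. Simulate the previous step on $R'$ with fresh coins, obtaining $D'$.
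- Put $\Omega_{s+1}=D\setminus D'$ and $\mathcal F_{s+1}=\{Y\cap\Omega_{s+1}:Y\in\mathcal F_s,\ Y\cap B\subseteq D\}$.

**Lemma 3.2.** *If $R$ is drawn from $w$, then Split makes $O(d)$ misses in expectation, and leaves at most $n/50$ products of $R$ unqueried in expectation.*

The key observation is that a diagonal left for the real user and a diagonal left for the simulated user together form a diagonal. By symmetry, each level halves the expected diagonal number. Boosting then removes the dependence on $w$.

**Lemma 3.3.** *Let $\mathcal F$ be any family with $d\ge1$, and let $n\ge0$. There is a procedure $\mathrm{Collect}(\mathcal F,n)$ that makes $O(d)$ misses in expectation for every $R\in\mathcal F$. If $|R|\le n$, then with probability at least $1/4$ it leaves at most $n/6$ products of $R$ unqueried.*

### 3.3 Property 3: The number of relevant products can be estimated

Collect is useful when $n$ is close to $|R|$. Trying every scale would bring back a dependence on $L$, but the right scale can be found directly.

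**Lemma 3.4.** *There is a procedure $\mathrm{Estimate}(\mathcal F)$ that makes at most $17d$ misses and returns a number $n\ge0$. For every $R\in\mathcal F$, we have $|R|\le n\le3|R|$ with probability at least $3/4$.*

## 4 An approximately optimal policy

### 4.1 Policy: Estimate and Collect

**Algorithm 2 (Estimate and Collect).** Repeat the following round.

- Let $\mathcal F$ consist of the sets $R_i$ of the types consistent with the feedback, restricted to the products not yet shown. If all these sets are empty, stop.
- Let $n=\mathrm{Estimate}(\mathcal F)$.
- Run $\mathrm{Collect}(\mathcal F,n)$.

**Theorem 4.1.** *There is an absolute constant $c\ge1$ such that the following holds for every $Q$ and every inventory, with $d=d(Q)$. Algorithm 2 runs in expected time polynomial in $N$ and $L$. For every type $i$ with $R_i\ne\emptyset$, its expected delay is at most $cd$. For every $\beta$, its payoff on type $i$ is at least*
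$$\beta^{cd}I_i\ \ge\ I_i-cd .$$

A single policy thus serves all priors and all values of $\beta$. Each round costs $O(d)$ misses and, with constant probability, halves the number of relevant products still waiting. Misses in late rounds therefore delay few products.

### 4.2 A matching lower bound

**Theorem 4.2.** *For every $Q$ and every $\beta\in(0,1)$, with $d=d(Q)$,*
$$\frac12\cdot\frac{1-\beta^{d-1}}{1-\beta}\ \le\ \operatorname{Reg}(Q,\beta)\ \le\ 2c\cdot\frac{1-\beta^{d-1}}{1-\beta}.$$

The price of not knowing the user is thus of order $\min\{d-1,\,1/(1-\beta)\}$. Up to a constant factor, the worst case for any matrix is obtained by stocking only the categories of its largest diagonal. The freedom to leave categories out of stock matters for the lower bound, because additional columns could reveal the type quickly.

## 5 Greedy policies and sessions of fixed length

We now show that bounded regret depends both on the choice of policy and on the session model. Both statements come from one matrix.

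The types and the products of $Q_K$ are the permutations of $[K]$. The *color* of a product $\sigma$ is its last entry. Type $\pi$ finds $\sigma$ **irrelevant** exactly when $\pi_{<t}=\sigma_{<t}$, where $t$ is the position of the color of $\sigma$ in $\pi$. Here $\pi_{<t}$ denotes the first $t-1$ entries of $\pi$.

**Lemma 5.1.** *We have $d(Q_K)\le4$. Let $K$ be sufficiently large and let the type be uniform. Suppose that, with probability at least $1/2$, a procedure leaves fewer than $K$ relevant products unshown. Then it shows at least $(\ln K)/5$ irrelevant products in expectation.*

We recall the heuristics of [1]. Relative to the surviving types, a product is *dominated* if another unshown product is liked by a strictly larger set of types. Products liked by the same set form a *class*. Both heuristics show surely relevant products at once. Otherwise they choose a non-dominated class that maximizes its probability of being relevant times a score.

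- For *naive greedy*, the score is $(1-\beta^{\ell})/(1-\beta)$, where $\ell$ is the number of products in the class.
- For *farsighted greedy* [1, Algorithm 4], the score is the policy's own payoff from the current opportunity on, given that the class is chosen and is relevant.

**Theorem 5.1.**

*(a) For infinitely many $T$ there is an instance with $d\le4$ on which, if the session has exactly $T$ opportunities, every policy shows $\Omega(\log\log T)$ fewer relevant products in expectation than an informed designer.*

*(b) There are instances with $d\le14$ and $\beta\to1$ on which both greedy heuristics have regret $\Omega\big(\log\log\frac1{1-\beta}\big)$.*

On the instances in (b), the regret of Algorithm 2 is at most $14c$.

## 6 Discussion and Conclusions

The triangular and diagonal examples of [1] are the two ends of a single scale. The largest diagonal of a matrix determines, up to a constant factor, how much the designer can lose by not knowing the user, and this bound is achieved in polynomial time without a prior.

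Our constant $c$ is very large, and we have not tried to optimize it. A simple policy with a small constant would be of practical interest. We also leave open the exact growth rates in Theorem 5.1.

**Impatient users.** The authors of [1] point out that the session length may depend on the type and on the feedback. Suppose that type $i$ stays with probability $\beta_i$ after a relevant product and with probability $\alpha_i>0$ after an irrelevant one. The proof of Theorem 4.1 shows that Algorithm 2, unchanged, attains a factor $\alpha_i^{cd}$ of her informed payoff.

## 7 Appendix

### 7.1 Proof of Lemma 3.1

We use the following result [15]. Suppose that for each of $N$ events we can compute its probability, sample conditionally on it, and test membership in it. Then the probability of their union can be estimated within a factor $1\pm\epsilon$, with failure probability at most $\delta$, from $O(N\epsilon^{-2}\log(2/\delta))$ samples.

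Start with $U$ equal to the union of the members of $\mathcal F$. If $d=0$, this set is empty and we are done. While $\mu(U)>\eta\mu(\Omega)$, run a *stage*, which replaces $U$ by a subset with at most $3/4$ of its weight. There are $O(\log(1/\eta))$ stages, so it suffices to show that each has $O(d)$ expected misses.

**A stage.** Let $\nu$ be $\mu$ restricted to $U$ and normalized. Put $\mathcal G=\mathcal F|_U$, and write $R$ for $R\cap U$. We run *trials* with parameters $b=1,2,4,\dots$.

After each trial, let $U'$ be the set of products that have not been queried in this stage and that lie in some member of $\mathcal G$ containing no miss of this stage. Every product of $R\setminus U'$ has been queried. The stage ends, with $U'$ as the new $U$, as soon as $\nu(U')\le3/4$.

If $b\ge|U|$, the trial queries all of $U$, which ends the stage. Otherwise it has two parts.

**(A)** Query $16b$ independent draws from $\nu$.

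**(B)** Let $k=20b$ and $\mathcal G'=\{Y\in\mathcal G:\nu(Y)\ge1/2\}$. For a sequence $z=(z_1,\dots,z_j)$ with $j\le k$, define
$$f(z)=P\big(\text{some }Y\in\mathcal G'\text{ contains none of }z_1,\dots,z_j,x_{j+1},\dots,x_k\big),$$
where the $x_a$ are independent draws from $\nu$. Start with $z$ empty. While $z$ has length $j<k$, put $\theta=(2/3)^{k-j-1}$ and find a set $S\subseteq U$ with
$$\{x:f(z,x)<0.9\,\theta\}\subseteq S\subseteq\{x:f(z,x)<\theta\}.\tag{1}$$
Query the products of $S$ until a miss occurs, and append that miss to $z$. If no miss occurs, end the trial.

To find $S$, note that $f(z,x)$ is the probability of a union of at most $N$ events, each of which is a product event. Estimate it within a factor $1\pm0.05$, and include $x$ if the estimate is below $0.95\theta$. There are at most $k|U|$ estimates. So in polynomial time we can ensure that (1) holds throughout the trial with probability at least $3/4$.

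A trial makes at most $36b$ misses. We claim that if $b\ge d$, it ends the stage with probability at least $3/4$, whatever happened earlier.

**Case 1: $\nu(R)<1/2$.** Let $t=16b$, let $x_1,\dots,x_t$ be the draws in (A), and let $x_{t+1}$ be one more. Let $W$ be the union of the members of $\mathcal G$ that contain no miss among $x_1,\dots,x_t$.

Call $a\in[t+1]$ *critical* if $x_a\notin R$ and some member contains $x_a$ but contains no $x_{a'}\notin R$ with $a'\ne a$. The critical draws are distinct and form a diagonal, so there are at most $d$ of them. Index $t+1$ is critical exactly when $x_{t+1}\in W\setminus R$. By exchangeability,
$$E\,\nu(W\setminus R)\le \frac d{t+1}\le\frac1{16}.$$
By Markov's inequality, $\nu(U')\le\nu(W)\le3/4$ with probability at least $3/4$.

**Case 2: $\nu(R)\ge1/2$.** We first bound $f(\emptyset)$. For draws $x_1,\dots,x_k$ and $J\subseteq[k]$, let $\mathcal A(J)$ be the set of members of $\mathcal G'$ containing no $x_a$ with $a\in J$. Take a minimal $J$ with $\mathcal A(J)=\mathcal A([k])$. For each $a\in J$, some member contains $x_a$ and no other draw indexed by $J$. Hence $|J|\le d\le b$.

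Now fix $J$ and condition on its draws. If $\mathcal A(J)=\mathcal A([k])\ne\emptyset$, then the first member of $\mathcal A(J)$ avoids all the other draws. This has probability at most $2^{-(k-|J|)}$. Since $40e<(4/3)^{20}$,
$$f(\emptyset)\le\sum_{a\le b}\binom ka2^{a-k}\le(40e)^b\,2^{-20b}<(2/3)^k .$$

Assume that (1) holds throughout. By its right-hand inclusion, $f(z)<(2/3)^{k-j}$ whenever $z$ has length $j$. The length never reaches $k$, because $R\in\mathcal G'$ avoids $z$, which would give $f(z)=1$. So the trial ends by querying all of some set $S$.

The $\nu$-average of $f(z,x)$ is $f(z)<2\theta/3$. By Markov's inequality and the left-hand inclusion in (1),
$$\nu(U')\le\nu(U\setminus S)\le\frac{2/3}{0.9}<\frac34 .$$
This proves the claim.

Let $b_0<2d$ be the least power of two that is at least $d$. The expected number of misses in the stage is at most
$$36b_0+\sum_{j\ge0}36\cdot2^jb_0\cdot4^{-j}\le216d.\qquad\blacksquare$$

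### 7.2 Proof of Lemma 3.2

By Lemma 3.1, $R\cap B\subseteq D$ at every level. It follows by induction that $R\cap\Omega_s\in\mathcal F_s$. The same holds for every member in the support of the posterior, since that member would have produced the same run. All calls to Shrink, real or simulated, therefore satisfy its hypothesis.

Condition on all coins and answers before level $s$. The posterior is $w$ conditioned on agreement with these answers. The pairs $(R,D)$ and $(R',D')$ are independent and identically distributed.

**Misses.** Let $\mathcal F'_{s+1}$ be defined like $\mathcal F_{s+1}$, with $D$ and $D'$ exchanged. Take a diagonal $S\subseteq D\setminus D'$ of $\mathcal F_{s+1}$ and a diagonal $S'\subseteq D'\setminus D$ of $\mathcal F'_{s+1}$.

Each witness for $S$ is the trace of some $Y\in\mathcal F_s$ with $Y\cap B\subseteq D$, and this $Y$ avoids $S'$. The same holds with the roles reversed. Thus $S\cup S'$ is a diagonal of $\mathcal F_s$, and
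$$d(\mathcal F_{s+1})+d(\mathcal F'_{s+1})\le d(\mathcal F_s).$$
The two terms on the left have the same conditional distribution. By induction,
$$E\,d(\mathcal F_{s})\le2^{1-s}d.\tag{2}$$
Since $\log(1/\varepsilon_s)=O(s)$, Lemma 3.1 bounds the expected number of misses by $\sum_sO(s\,2^{-s}d)=O(d)$.

**Unqueried products.** We have $q(\Omega_s)\le n$, so $|A|\le n/\varepsilon_s$. The first call therefore leaves at most $\varepsilon_s^2|A|\le\varepsilon_sn$ products of $R\cap A$ unqueried.

The only other products of $R$ dropped at level $s$ are those in $D'$. The set $D'$ consists of a set of $q$-weight at most $\varepsilon_sn$ and at most $n$ hits, each of weight below $\varepsilon_s$. By conditional independence,
$$E|R\cap D'|=E\,q(D')\le2\varepsilon_sn .$$
Over all levels, the expected number of relevant products dropped without being queried is at most $\sum_s3\varepsilon_sn\le n/100$.

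By (2) and $d\le L$, the final family has a nonempty member with probability at most $1/100$. The final ground set thus contains at most $n/100$ products of $R$ in expectation. Adding the two bounds gives $n/50$. $\blacksquare$

### 7.3 Proof of Lemma 3.3

Let $\mathcal F^{\le n}$ consist of the members of size at most $n$. If it has no nonempty member, do nothing. Say that a run *serves* a member if it leaves at most $n/6$ of that member's products unqueried.

**One plan.** Let $w$ be a distribution on $\mathcal F^{\le n}$ with full support. Draw the coins of Split, and simulate it with these coins on every member of $\mathcal F^{\le n}$. By Lemma 3.2 and Markov's inequality, the expected $w$-mass of unserved members is at most $6/50<1/8$. So with probability at least $1/2$, the served mass is at least $3/4$. Redraw the coins until this happens.

Let $\bar m$ be the $w$-average number of misses for the accepted coins. Conditioning on acceptance at most doubles its expectation, so $E\bar m=O(d)$.

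The resulting *plan* runs Split with the accepted coins. It halts as soon as it has made more than $4\bar m$ misses, or its answers agree with no member of $\mathcal F^{\le n}$. The plan is deterministic and makes at most $4\bar m+1$ misses on any user. Members needing more than $4\bar m$ misses have mass at most $1/4$, so the plan serves mass at least $1/2$.

**Boosting.** Give each member of $\mathcal F^{\le n}$ weight 1. Repeat the following $t=\lceil7\log_2(N+1)\rceil$ times: build a plan for the normalized weights, and halve the weight of each member it serves.

Each repetition multiplies the total weight by at most $3/4$. A member served by $a$ plans therefore satisfies $2^{-a}\le N(3/4)^t$, which gives
$$a\ge t\log_2(4/3)-\log_2N\ge t/4 .$$

None of this computation involves the user. Collect picks one of the $t$ plans uniformly and runs it. It serves each member of $\mathcal F^{\le n}$ with probability at least $1/4$. The bound $E\bar m=O(d)$ holds for every $w$, so the expected number of misses is $O(d)$ for every user. $\blacksquare$

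### 7.4 Proof of Lemma 3.4

Scan the members of $\mathcal F$ in nondecreasing order of size, maintaining a set $J$ that is initially empty. Skip a member $Y$ if it contains an earlier miss. Otherwise call $P=Y\setminus J$ a *piece*, query its products until a miss occurs or none remain, and add all of $P$ to $J$.

Let $x_1,x_2,\dots$ be the misses, and $Y_1,Y_2,\dots$ the members at which they occurred. Let $a<b$. Then $x_b\notin Y_a$, because $Y_a\subseteq J$ when $Y_b$ is reached. Also $x_a\notin Y_b$, because $Y_b$ was not skipped. So the misses form a diagonal, and at most $d$ pieces contain a miss.

The pieces are disjoint. The member $R$ is never skipped, and after its turn $R\subseteq J$. Hence the pieces cover $R$, and every piece that meets $R$ was created no later than that turn. Such a piece has size at most $|R|$.

After the scan, form an estimate $Z$ as a sum over the pieces. A piece without a miss contributes its size. For each other piece $P$, query 16 independent uniform products of $P$, and let it contribute $|P|$ times the fraction of hits. There are at most $17d$ misses in total. Moreover, $EZ=|R|$ and
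$$\operatorname{Var}Z\le\sum_P\frac{|P|\,|P\cap R|}{16}\le\frac{|R|^2}{16}.$$
By Chebyshev's inequality, $|R|/2\le Z\le3|R|/2$ with probability at least $3/4$. Return $n=2Z$. $\blacksquare$

### 7.5 Proof of Theorem 4.1

In each round, Estimate shows at least one new product. There are thus at most $L$ rounds, which gives the running time. When the algorithm stops, all relevant products have been shown.

Fix a type with $r\ge1$ relevant products. Let $r_t$ be the number of them not yet shown at the start of round $t$, and let $M_t$ be the number of misses in that round. Both are zero after the algorithm stops.

Condition on the history before round $t$. By Lemmas 3.3 and 3.4, the expectation of $M_t$ is at most $c'd$ for an absolute constant $c'$. With probability at least $\frac34\cdot\frac14=\frac3{16}$, we have $r_t\le n\le3r_t$ and $r_{t+1}\le n/6\le r_t/2$. Hence $Er_t\le(29/32)^{t-1}r$.

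The quantity $r\Delta$ counts the pairs formed by an irrelevant product and a relevant product shown later. So $r\Delta\le\sum_tr_tM_t$, and
$$E\Delta\le c'd\sum_{t\ge1}(29/32)^{t-1}=\tfrac{32}3c'd .$$
Take $c=\max\{1,32c'/3\}$.

For the payoff, let the user stay with probability $\beta$ after a relevant product and $\alpha$ after an irrelevant one. The theorem is the case $\alpha=\beta$. Both $\beta^{k-1}$ and $\alpha^{m_k}$ are nonincreasing in $k$. By Chebyshev's sum inequality and convexity,
$$\sum_{k=1}^r\beta^{k-1}\alpha^{m_k}\ \ge\ I_i\cdot\frac1r\sum_{k=1}^r\alpha^{m_k}\ \ge\ I_i\,\alpha^{\Delta}.$$
By Jensen's inequality, the expectation is at least $I_i\alpha^{cd}$. Finally, $I_i(1-\beta^{cd})\le(1-\beta^{cd})/(1-\beta)\le cd$. $\blacksquare$

### 7.6 Proof of Theorem 4.2

If $d=1$, the regret is zero by the first example in Section 2.1. Let $d\ge2$, so that $cd\le2c(d-1)$. By Theorem 4.1 and Bernoulli's inequality,
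$$\operatorname{Reg}(Q,\beta)\le\frac{1-\beta^{2c(d-1)}}{1-\beta}\le2c\,\frac{1-\beta^{d-1}}{1-\beta}.$$

For the lower bound, take a diagonal of size $d$. Stock $\ell$ products in each of its categories and none elsewhere, and put the uniform prior on its witnesses.

It suffices to consider deterministic policies. Until its first hit, such a policy follows one fixed sequence of products, each relevant to exactly one of the $d$ types. The first hits of these types therefore occur at distinct opportunities. The regret is at least
$$\frac{1-\beta^\ell}{1-\beta}\cdot\frac1d\sum_{k=0}^{d-1}(1-\beta^k)\ \ge\ \frac{1-\beta^\ell}{1-\beta}\cdot\frac{1-\beta^{d-1}}2,$$
by concavity of $k\mapsto1-\beta^k$. Let $\ell\to\infty$. $\blacksquare$

### 7.7 Proof of Lemma 5.1

**The diagonal number.** Suppose that five products form a diagonal. Some three of them have the same color or have three distinct colors. In each case we find two of the three whose rejection forces rejection of the third. The third then has no witness, a contradiction.

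*Case 1: the colors are equal.* Choose the pair with the shortest common prefix. The third product shares this prefix. A type that rejects both products of the pair begins with part of this prefix, followed by the color. It therefore rejects the third product.

*Case 2: the colors are distinct.* The witness $\pi$ of a fourth product rejects all three. Name them $\sigma^1,\sigma^2,\sigma^3$, so that their colors occur in $\pi$ at positions $t_1<t_2<t_3$. Both $\sigma^2$ and $\sigma^3$ agree with $\pi$ before position $t_2$.

Let $\rho$ reject $\sigma^2$ and $\sigma^3$, and let $t$ be the first position of $\rho$ holding one of their two colors. The product whose color comes later in $\rho$ agrees with $\rho$ up to and including position $t$. If $t<t_2$, this gives $\rho_t=\pi_t$, which is neither color. So $t\ge t_2$ and $\rho_{<t_2}=\pi_{<t_2}$. Since $t_1<t_2$, the type $\rho$ rejects $\sigma^1$.

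**The lower bound.** Fix the coins of the procedure. Call $\sigma$ a *$t$-product* if $\sigma_{<t}=\pi_{<t}$, and put $k=K-t+1$. There are $k!$ such products. For each $s\ge t$, exactly $(K-s)!$ of them have color $\pi_s$ and are irrelevant. The number of relevant $t$-products is therefore
$$k!-\sum_{a=0}^{k-1}a!\ \ge\ k!/2\qquad(k\ge4).\tag{3}$$

The answer for a product that is not a $t$-product is determined by $\pi_{<t}$. This is clear if its color occurs in $\pi_{<t}$, and otherwise the product is relevant.

Let $E_t$ be the event that some $t$-product is shown. By the previous paragraph, $E_t$ and the first $t$-product shown are determined by $\pi_{<t}$. Given $\pi_{<t}$, the color of that product equals $\pi_t$ with probability $1/k$, and in that case it is irrelevant. Irrelevant products obtained in this way for different $t$ have different colors. Averaging over the coins, the expected number of irrelevant products shown is at least
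$$\sum_t\frac{P(E_t)}{K-t+1}.$$

For large $K$ and $k\ge\sqrt K$, we have $k!/2\ge K$. By (3) and the hypothesis, $P(E_t)\ge1/2$ for these $k$. The sum is thus at least $\frac12\sum_{\sqrt K\le k\le K}1/k\ge(\ln K)/5$. $\blacksquare$

### 7.8 Proof of Theorem 5.1

**(a)** Use $Q_K$ with the uniform prior. By the count in (3) with $t=1$, all types have the same number $T\le K!$ of relevant products. Let this be the session length. The loss against an informed designer equals the number of irrelevant products shown, and also the number of relevant products left.

If the expected loss is at most $K/2$, then fewer than $K$ relevant products are left with probability at least $1/2$, and Lemma 5.1 applies. In either case, the expected loss is at least $(\ln K)/5=\Omega(\log\log T)$.

**(b)** Let $M=1000\,K!$ and $\beta=1-1/M$. A type is a uniform triple $(\pi,a,u)$, where $\pi$ is a type of $Q_K$, $a\in[10]$ and $u\in[M]$. Each product forms its own category. There are two kinds:

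- the products of $Q_K$, whose relevance depends only on $\pi$;
- *chain products* $(a',l)\in[10]\times[M]$, relevant exactly when $a'=a$ and $l\le u$.

A diagonal contains at most four products of $Q_K$ and at most one from each of the ten chains. So $d\le14$. Put $G=E[(1-\beta^u)/(1-\beta)]$. By concavity, $G\ge M(1-1/e)/2\ge M/4$.

Run either heuristic, and let $\tau$ be the first opportunity at which it shows a chain product. Up to that choice, the run depends only on $\pi$, so $(a,u)$ remains uniform and independent of $\pi$. The class chosen at $\tau$ is non-dominated. It is therefore a singleton $\{(a',1)\}$, which is relevant with probability $1/10$.

Let $q$ be the largest posterior probability, at $\tau$, of an unshown product of $Q_K$, with $q=0$ if there is none. We claim that $q\le1/8$. If $q>0$, a product attaining $q$ is non-dominated, so its class was available.

- For naive greedy, that class has index at least $q$, while the chosen class has index $1/10$. So $q\le1/10$.
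- For farsighted greedy, a miss on a non-dominated chain product rules out the rest of its chain. Hence the policy makes at most $K!+10$ misses while relevant products remain. Conditioning on the relevance of either class leaves $u$ uniform. Both scores thus lie between $\beta^{K!+10}G\ge0.998\,G$ and $G+K!\le1.004\,G$. So $0.998\,q\le1.004/10$, which gives $q\le1/8$.

Consider the event that some unshown product of $Q_K$ is relevant. A minimal set of these products giving the same event is a diagonal, so it has at most four elements. The event therefore has posterior probability at most $4q\le1/2$. Lemma 5.1, applied to the run before $\tau$, shows that the number $m$ of misses before $\tau$ satisfies $Em\ge(\ln K)/5$.

Let $h$ be the number of hits before $\tau$, so that $h+m\le K!$. At least $u$ relevant products remain, and each is preceded by at least $m$ misses. The loss on this type is at least
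$$\beta^h(1-\beta^m)\,\frac{1-\beta^u}{1-\beta}\ \ge\ \beta^{K!}\,\frac mM\cdot\frac{1-\beta^u}{1-\beta}.$$
Since $u$ is independent of $m$, the regret is at least $0.999\,(G/M)\,Em\ge(\ln K)/25$. This is $\Omega(\log\log M)$, and $M=1/(1-\beta)$. $\blacksquare$
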